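# Negative sample error in support vector learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** A regularized learning scheme can be run on a finite sample or, in principle, on the whole distribution. Let $b$ be the expected error in the first case and $a$ the error in the second, with the same regularization parameter. We ask how far $a$ can exceed $b$. For every convex Lipschitz margin loss we give a formula that determines the worst case to within an additive $b$. As $b\to0$, the largest possible $a$ is asymptotic to $\sqrt b$ for the hinge loss, to $(2b/3)^{3/4}$ for the smoothed hinge loss, and to $\frac12 b\sqrt{\log(1/b)}$ for the logistic loss. We characterize the losses for which $a/b$ is bounded. For support vector classification and regression we find the extremal curve exactly. All these worst cases already arise for the Gaussian kernel on the unit disc.

**Keywords.** Sample error; approximation error; regularization; support vector machines; logistic regression.

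## 1. Introduction

It is natural to suppose that a learning scheme would be at its best if it had unlimited data. For regularized schemes this is false, and our aim is to find out by how much. We start with an informal account.

### 1.1 *Is the approximation error a floor?*

Jalnapurkar (2006), following Cucker & Smale (2002), describes two ways of controlling complexity. In both, the error is split into an *approximation error*, which is what unlimited data would give, and a *sample error*.

The first way is to restrict the hypothesis space. Here the approximation error is a floor, since no hypothesis in the space does better. The second way is to add a penalty $\gamma\|f\|^2$ to the error. Unlimited data then give a function $f_\gamma$, a sample $\mathbf Z$ gives a function $f_{\gamma,\mathbf Z}$, and the sample error is defined as $|\mathcal E(f_{\gamma,\mathbf Z})-\mathcal E(f_\gamma)|$.

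An absolute value has appeared, because $f_\gamma$ does not minimize the error $\mathcal E$. How negative can the quantity inside it be, on average? The question matters because $\gamma$ is chosen by minimizing a sum of bounds on the two errors. If the sample does much better than the population, that sum is far from the truth, however carefully each term is estimated.

### 1.2 *The role of the loss function*

We study the support vector losses, which Jalnapurkar points out are beyond the reach of his theory, and their relatives. Write $a=\mathcal E(f_\gamma)$ and $b=\mathbb E\,\mathcal E(f_{\gamma,\mathbf Z})$. The answer depends on how the loss decays at large margins.

| Loss | Largest possible $a$, as $b\to0$ |
|---|---|
| hinge | $\sim\sqrt b$ |
| smoothed hinge | $\sim(2b/3)^{3/4}$ |
| logistic | $\sim\frac12 b\sqrt{\log(1/b)}$ |
| distance-weighted discrimination | between $b$ and $3b/2$ |

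For instance, a support vector machine whose error with unlimited data is $0.1$ can have expected error arbitrarily close to $0.01$ with a finite sample, but never less.

### 1.3 *Outline and earlier work*

In §2 we state the problem and derive a few inequalities. In §3 we prove a formula for a general margin loss, from which the table follows. We then find the exact answer for support vector machines, and show that the effect persists when the sample is large compared with $1/\gamma$. In §4 we list some open questions.

The closest earlier results are stability bounds. Let $m$ be the sample size, $\kappa^2=\sup_xK(x,x)$ and $\theta=\kappa^2/(2\gamma m)$. For the hinge loss, the penalized error of $f_{\gamma,\mathbf Z}$ is within $O(\theta)$ of its minimum (Sridharan *et al* 2008; see also Bousquet & Elisseeff 2002). Jalnapurkar's method of separating the error from the penalty then gives $b\ge a-O(\sqrt\theta)$. This says nothing once $a$ is below a multiple of $\sqrt\theta$. Our main bounds do not involve $m$, $\gamma$ or the kernel.

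For the square loss, Li *et al* (2023) bound the bias from below for large $m$ by concentration arguments. Loog *et al* (2019) show that an extra observation can increase the expected error of unpenalized minimization, a setting in which the population minimizer is still optimal.

Our examples borrow three ideas. The effect of a few large inputs on a convex loss is familiar from Long & Servedio (2010). Recovering a worst case from a Gram matrix comes from performance estimation in optimization (Drori & Teboulle 2014; Taylor *et al* 2017). Giving each observation a coordinate of its own is a device used by Freund & Schapire (1999).

## 2. Formulating the problem

Fix a loss $V(y,\cdot)$ that is non-negative, convex and Lipschitz, uniformly in $y$. A *problem* consists of a Mercer kernel $K$ on a compact set $\mathcal X\subset\mathbb R^n$, a distribution $\rho$ of $(X,Y)$, a parameter $\gamma>0$ and a sample size $m$. Let $\mathcal H$ be the reproducing kernel Hilbert space of $K$, with norm $\|\cdot\|$. For an *iid* sample $\mathbf Z=((X_i,Y_i))_{i\le m}$, put
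$$\mathcal E(f)=\int V(y,f(x))\,d\rho,\qquad \mathcal E_{\mathbf Z}(f)=\frac1m\sum_{i=1}^mV(Y_i,f(X_i)).$$
We assume $0<\mathcal E(0)<\infty$. Let $f_\gamma$ and $f_{\gamma,\mathbf Z}$ be the unique minimizers over $\mathcal H$ of $\mathcal E(f)+\gamma\|f\|^2$ and $\mathcal E_{\mathbf Z}(f)+\gamma\|f\|^2$. Each problem gives a pair
$$(a,b)=\big(\mathcal E(f_\gamma),\ \mathbb E\,\mathcal E(f_{\gamma,\mathbf Z})\big).$$
A limit of such pairs will be called a *limit pair*.

Replacing $(K,\gamma)$ by $(K/(2\gamma),1/2)$ changes neither the minimizers nor $\theta$. So we take $\gamma=1/2$ in the proofs.

Our first tool is a standard consequence of convexity. It is the counterpart of lemma 1 of Jalnapurkar (2006).

**Lemma 1.** *Let $R$ be a convex function on a Hilbert space, and let $w$ minimize $\phi=R+\frac12\|\cdot\|^2$. Then for all $f$,*
$$R(f)\ge R(w)-\langle w,f-w\rangle.$$
*Equivalently, $\phi(f)-\phi(w)\ge\frac12\|f-w\|^2$.*

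*Proof.* For $0<\lambda<1$ we have $\phi(w)\le(1-\lambda)R(w)+\lambda R(f)+\frac12\|w+\lambda(f-w)\|^2$. Subtract $\phi(w)$, divide by $\lambda$, and let $\lambda\to0$. ■

The second form shows that minimizers converge when such objectives converge uniformly on a ball containing the minimizers. We use this repeatedly.

Taking $f=0$ in the lemma gives
$$\|f_\gamma\|^2\le\mathcal E(0)-a,\qquad \|f_{\gamma,\mathbf Z}\|^2\le\mathcal E_{\mathbf Z}(0).\tag{1}$$
Let $d=f_{\gamma,\mathbf Z}-f_\gamma$, and let $\bar\sigma=\mathbb E\,\mathcal E_{\mathbf Z}(f_{\gamma,\mathbf Z})$ be the expected training error. Taking $R=\mathcal E$ and $f=f_{\gamma,\mathbf Z}$ gives
$$a-b\le\mathbb E\langle f_\gamma,d\rangle=\mathbb E\langle f_{\gamma,\mathbf Z},d\rangle-\mathbb E\|d\|^2.\tag{2}$$
Taking $R=\mathcal E_{\mathbf Z}$ and $f=f_\gamma$ gives $\mathbb E\langle f_{\gamma,\mathbf Z},d\rangle\le a-\bar\sigma$, since $\mathbb E\,\mathcal E_{\mathbf Z}(f_\gamma)=a$. Together with (2), this yields
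$$\mathbb E\|d\|^2\le b-\bar\sigma.\tag{3}$$

## 3. The worst case for a margin loss

A *margin loss* has outputs $y=\pm1$ and $V(y,f(x))=v(yf(x))$, where $v$ is convex, non-increasing and Lipschitz, with $v(0)>0$ and $v(u)\to0$ as $u\to\infty$. We write $v'$ for the left derivative. The quantity we want is
$$W(t)=\sup\{a:\ (a,b)\text{ comes from a problem with }b\le t\}.$$

We shall express it through two functions that depend only on $v$. For $\sigma\ge0$, let
$$\Psi(\sigma)=\sup\Big\{\sum_jp_ju_j|v'(u_j)|:\ \sum_jp_jv(u_j)\le\sigma\Big\}.$$
The supremum is over finite, possibly empty, families of margins $u_j>0$ and weights $p_j>0$ with $\sum_j p_j\le1$. The function $\Psi$ is non-decreasing. It is concave because families can be mixed, and it is at most $v(0)$ because $u|v'(u)|\le v(0)-v(u)$. Put
$$\Phi(t)=\sup_{0\le\sigma\le t}\sqrt{(t-\sigma)\Psi(\sigma)}.$$

*Bounding the approximation error:* Let $u_i=Y_if_{\gamma,\mathbf Z}(X_i)$. Lemma 1, with $R=\mathcal E_{\mathbf Z}$ and $f=(1-\lambda)f_{\gamma,\mathbf Z}$, gives
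$$\lambda\|f_{\gamma,\mathbf Z}\|^2\le\frac1m\sum_i\big[v((1-\lambda)u_i)-v(u_i)\big].$$
The terms with $u_i\le0$ are non-positive. Dividing by $\lambda$ and letting $\lambda\downarrow0$, we get
$$\|f_{\gamma,\mathbf Z}\|^2\le\frac1m\sum_{u_i>0}u_i|v'(u_i)|\le\Psi\big(\mathcal E_{\mathbf Z}(f_{\gamma,\mathbf Z})\big).$$
By Jensen's inequality, $\mathbb E\|f_{\gamma,\mathbf Z}\|^2\le\Psi(\bar\sigma)$. Now (2), (3) and the Cauchy–Schwarz inequality give, for every problem,
$$a-b\le\sqrt{(b-\bar\sigma)\Psi(\bar\sigma)}\le\Phi(b).\tag{4}$$

*Reducing examples to plane geometry:* To show that little is lost in (4), we use three kinds of input. Some are ordinary. One is large and rare, but is seen in the sample. The last is larger still, and so rare that the sample usually misses it.

**Lemma 2.** *Let $v\ge0$ be convex and Lipschitz, with $v(u)\to\infty$ as $u\to-\infty$, and let $v_\infty(u)=\lim_{q\downarrow0}q\,v(u/q)$. Take $x_1,\dots,x_k,\xi,\zeta\in\mathbb R^2$ and weights $p_j>0$ with sum one. Put*
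$$F(w)=\sum_jp_jv(w\cdot x_j)+v_\infty(w\cdot\xi),\qquad G(w)=v_\infty(w\cdot\zeta).$$
*Let $h$ minimize $F+\frac12|\cdot|^2$, and let $g$ minimize $F+G+\frac12|\cdot|^2$. Then*
$$\big((F+G)(g),\ (F+G)(h)\big)$$
*is a limit pair for the loss $v(yf(x))$. It can be approached on the unit disc with the linear kernel, and also with the Gaussian kernel $\exp(-|x-x'|^2/2)$.*

*Proof.* Let $m\to\infty$, with $q_1=m^{-1/2}$ and $q_2=m^{-2}$. Let $S$ equal $\xi/q_1$ with probability $q_1$, $\zeta/q_2$ with probability $q_2$, and $x_j$ with probability $(1-q_1-q_2)p_j$. Let $Y$ be an independent uniform sign, and put $X=YS$. By lemma 1, all the minimizers considered below have squared norm at most $v(0)$.

For the linear kernel, $f(x)=w\cdot x$ has margin $w\cdot S$. The convergence defining $v_\infty$ is uniform on bounded sets, by convexity. So $\mathcal E\to F+G$ uniformly on balls.

With probability tending to one, the value $\zeta/q_2$ is not sampled. Since $mq_1\to\infty$, the sample frequency of $\xi/q_1$, divided by $q_1$, tends to one in probability. So $\mathcal E_{\mathbf Z}\to F$ uniformly on balls, in probability.

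It follows that $f_\gamma\to g$, and that $f_{\gamma,\mathbf Z}\to h$ in probability. Bounded convergence gives the stated limit pair. Rescaling the inputs and $\gamma$ places the problem in the unit disc.

For the Gaussian kernel, let $\omega=m^{-5}$. We keep the same distribution and use the kernel $\omega^{-2}\exp(-\omega^2|x-x'|^2/2)$ on the disc of radius $1/\omega$. This is equivalent to using the stated kernel on the unit disc, with inputs $\omega X$ and $\gamma=\omega^2/2$.

For $f\in\mathcal H$, write $c=f(0)$ and $w=\nabla f(0)$. Differentiating the reproducing property gives two facts:

- $\|f\|\ge|w|$, with equality for $e_w(x)=(w\cdot x)\exp(-\omega^2|x|^2/2)$;
- every second directional derivative of $f$ is bounded by $\sqrt3\,\omega\|f\|$.

Since $|X|=O(m^2)$, Taylor's theorem gives
$$Yf(X)=Yc+w\cdot S+O(\|f\|/m).$$
By symmetry and uniqueness, $f_\gamma$ is odd, so it has $c=0$. Comparing it with $e_g$ shows that $\nabla f_\gamma(0)$ minimizes $F+G+\frac12|\cdot|^2$ to within $o(1)$. Hence $\nabla f_\gamma(0)\to g$ and $a\to(F+G)(g)$.

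Now let $(c,w)$ belong to $f_{\gamma,\mathbf Z}$. Outside an event of exponentially small probability, each of $(x_1,1)$ and $(-x_1,-1)$ makes up a fraction at least $p_1/4$ of the sample. The inequality $\mathcal E_{\mathbf Z}(f_{\gamma,\mathbf Z})\le v(0)$ then bounds $|c|$ independently of $m$. The exceptional event contributes $o(1)$ to $b$, since the error is always $O(1/\omega)$.

For bounded $c$ and $\|f\|$, the empirical error is uniformly within $o_P(1)$ of
$$\widetilde F(c,w)=\sum_jp_j\frac{v(w\cdot x_j+c)+v(w\cdot x_j-c)}2+v_\infty(w\cdot\xi),$$
and the true error is uniformly within $o(1)$ of $\widetilde F(c,w)+G(w)$. Convexity gives $\widetilde F(c,w)\ge F(w)$. Comparison with $e_h$ gives
$$\widetilde F(c,w)+\tfrac12|w|^2\le F(h)+\tfrac12|h|^2+o_P(1).$$
Therefore $w\to h$ and $\widetilde F(c,w)\to F(h)$ in probability. Bounded convergence outside the exceptional event gives $b\to(F+G)(h)$. ■

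We apply this lemma backwards, choosing $h$ and $g$ first. Any positive definite $2\times2$ matrix is the Gram matrix of a basis $h,g$ of $\mathbb R^2$. Given such a basis, we write $[r,s]$ for the unique vector $x$ with $h\cdot x=r$ and $g\cdot x=s$. Thus an input is specified by its two margins. In particular,
$$h=[\,|h|^2,\ h\cdot g\,],\qquad g=[\,h\cdot g,\ |g|^2\,].$$

*Choosing the inputs:* Let $v$ be a margin loss, and let $0<t<v(0)$. Rescaling the argument of $v$ changes neither $W$ nor $\Psi$, so we may assume $v_\infty(u)=(-u)_+$.

First, $W(t)\ge t$. Indeed, choose $u>0$ with $v(u)=t$, and concentrate $\rho$ at one point with $K(x,x)/(2\gamma)=u/|v'(u)|$. Both minimizers then have margin $u$, so $a=b=t$.

Next, suppose that $t<c<\Phi(t)$. We show that $W(t)\ge c$. By the definition of $\Phi$, there are a family $(p_j,u_j)$ and a number $z>0$ such that, with
$$\alpha_j=|v'(u_j)|,\qquad\sigma=\sum_jp_jv(u_j),\qquad P=\sum_jp_j\alpha_ju_j,$$
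we have $\sigma+z<t$ and $Pz>c^2$. We may assume $\sum_j p_j=1$, by placing any missing weight at a very large margin. Put
$$\eta=(c-\sigma-z)/P.$$
Then $0<\eta\le1/4$, since $\eta P\le\sqrt{Pz}-z\le P/4$.

The slope of $v$ increases to zero. So there are points $u_j^*\ge u_j$ at which $-(1-\eta)\alpha_j$ is a subgradient of $v$; if $\alpha_j=0$, take $u_j^*=u_j$. Put
$$\sigma^*=\sum_jp_jv(u_j^*),\qquad\delta=\sum_jp_j\alpha_j(u_j^*-u_j).$$
Convexity gives $(1-\eta)\delta\le\sigma-\sigma^*\le\delta$. Hence
$$\delta\le2\sigma,\qquad\sigma^*+\delta\ge\sigma.\tag{5}$$

We prescribe the Gram matrix
$$|h|^2=P,\qquad h\cdot g=(1-\eta)P-z,\qquad|g|^2=(1-2\eta)P-z-\eta\delta.$$
Using (5) and $\eta P+z=c-\sigma$, we see that its determinant is
$$Pz-\eta P\delta-(\eta P+z)^2>c^2-2\sigma(c-\sigma)-(c-\sigma)^2=\sigma^2\ge0.$$
So the matrix is positive definite. Choose
$$x_j=[u_j,u_j^*],\qquad\xi=[0,-(\eta P+z+\delta)],\qquad\zeta=[-z,0].$$
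Since $\sum_j p_j\alpha_jx_j=[P,P+\delta]$, we have
$$h=\sum_jp_j\alpha_jx_j+\xi,\qquad g=(1-\eta)\sum_jp_j\alpha_jx_j+\xi+\zeta.$$
Now $-1$ is a subgradient of $v_\infty$ at every non-positive number. These two equations therefore say that $-h\in\partial F(h)$ and $-g\in\partial(F+G)(g)$. So $h$ and $g$ are the minimizers in lemma 2. By (5),
$$(F+G)(g)=\sigma^*+\eta P+z+\delta\ge c,\qquad(F+G)(h)=\sigma+z<t.$$
Thus $W(t)\ge c$. Since $\Phi$ is non-decreasing, (4) supplies the upper bound, and we have proved our main result.

**Theorem 1.** *For every margin loss and every $0<t<v(0)$,*
$$\max\{t,\Phi(t)\}\le W(t)\le t+\Phi(t).$$
*The same holds if the supremum defining $W$ is restricted to the linear kernel, or to the Gaussian kernel, on the unit disc.*

### 3.1 *Which losses give a constant factor?*

Define
$$\nu=\sup\{u|v'(u)|/v(u):\ u>0,\ v(u)>0\}.$$
Finiteness of $\nu$ means that $v$ nowhere decays faster than a fixed power of $u$.

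**Corollary.** *If $\nu<\infty$, then $a\le(1+\sqrt\nu/2)\,b$ in every problem. If $\nu=\infty$, then $W(t)/t\to\infty$ and $W(t)\sim\Phi(t)$ as $t\to0$.*

*Proof.* If $v$ has a first zero $u_0$, then $v(u)\le(u_0-u)|v'(u)|$ for $u<u_0$, so $\nu=\infty$. Thus $\nu<\infty$ implies $v>0$ and $\Psi(\sigma)\le\nu\sigma$. Then $\Phi(t)\le\sqrt\nu\,t/2$, and (4) gives the first claim.

For the second, use a single margin $u$ with weight $\sigma/v(u)$. This gives $\Psi(\sigma)/\sigma\ge u|v'(u)|/v(u)$ for all small $\sigma$. So if $\nu=\infty$, then $\Psi(\sigma)/\sigma\to\infty$. Since $\Phi(t)^2\ge(t/2)\Psi(t/2)$, we get $\Phi(t)/t\to\infty$, and theorem 1 applies. ■

We can now verify the table in §1.2.

*Hinge loss:* Here $v(u)=(1-u)_+$. The margin $u=1$ shows that $\Psi\equiv1$. Hence $W(t)\sim\sqrt t$.

*Smoothed hinge loss:* Here $v(u)=\frac12-u$ for $u\le0$, and $v(u)=\frac12(1-u)_+^2$ for $u\ge0$. For $u>0$ we have $u|v'(u)|\le\sqrt{2v(u)}$, so $\Psi(\sigma)\le\sqrt{2\sigma}$. The single margin $1-\sqrt{2\sigma}$ shows that this is asymptotically exact. Maximizing $(t-\sigma)\sqrt{2\sigma}$ at $\sigma=t/3$ gives $W(t)\sim(2t/3)^{3/4}$.

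*Logistic loss:* Here $v(u)=\log(1+e^{-u})$ and $|v'(u)|\le v(u)\le e^{-u}$. Thus $u|v'(u)|\le v(u)\log(1/v(u))$ for $u>0$. Concavity gives $\Psi(\sigma)\le\sigma\log(1/\sigma)$ for $\sigma\le1/e$, and the single margin with $v(u)=\sigma$ shows that this is asymptotically exact. With $\sigma=st$,
$$(t-\sigma)\sigma\log(1/\sigma)=t^2s(1-s)\big[\log(1/t)+\log(1/s)\big].$$
The maximum over $s$ is $t^2\big[\frac14\log(1/t)+O(1)\big]$. Hence $W(t)\sim\frac12t\sqrt{\log(1/t)}$.

*Distance-weighted discrimination* (Marron *et al* 2007): Here $v(u)=1-u$ for $u\le\frac12$, and $v(u)=1/(4u)$ otherwise. We have $\nu=1$, so $t\le W(t)\le3t/2$ for $0<t<1$.

### 3.2 *The exact curve for support vector machines*

For support vector machines, the additive uncertainty in theorem 1 can be removed. They also turn out to be extremal among all the losses of §2. Define
$$B(s)=\begin{cases}s^2,&0\le s\le\frac12,\\[2pt] s-\frac14,&\frac12\le s\le\frac34,\\[2pt] 1-\sqrt{1-s},&\frac34\le s\le1.\end{cases}$$

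**Theorem 2.** *For every loss as in §2 and every problem,*
$$\frac b{\mathcal E(0)}\ge B\Big(\frac a{\mathcal E(0)}\Big).$$
*In particular, $b-a\ge-\mathcal E(0)/4$. Every point of the graph of $B$ is a limit of pairs $(a,b)/\mathcal E(0)$ for the hinge loss, and also for the $\epsilon$-insensitive loss with any $\epsilon>0$. Either the linear or the Gaussian kernel on the unit disc may be used.*

*Proof.* By scaling the loss and $\gamma$, assume $\mathcal E(0)=1$. Let $D=(\mathbb E\|d\|^2)^{1/2}$. By (1), $\mathbb E\|f_{\gamma,\mathbf Z}\|^2\le1$. The two expressions in (2) therefore give
$$a-b\le\|f_\gamma\|-\|f_\gamma\|^2,\qquad a-b\le D-D^2.$$
Either inequality gives $b\ge a-\frac14$.

If $a\ge\frac34$, then $\|f_\gamma\|\le\sqrt{1-a}\le\frac12$ by (1), and the first inequality gives $b\ge1-\sqrt{1-a}$. If $a\le\frac12$ and $b<a^2$, then $D\le\sqrt b<\frac12$ by (3). The second inequality gives $a\le\sqrt b$, a contradiction. This proves the bound.

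For the hinge examples, fix $0<s<1$ and choose $r,p$ with
$$1-\sqrt{1-s}<r\le s,\qquad s+(1-r)^2<p<1.$$
The Gram matrix $|h|^2=1$, $h\cdot g=1-r$, $|g|^2=p-s$ is positive definite. Take weights $p$ and $1-p$ at
$$x_1=\Big[1,\ 1-\frac sp\Big],\qquad x_2=\Big[1,\ 1+\frac{s-r}{1-p}\Big].$$
Take $\xi=0$ and $\zeta=[-z,0]$, where $z=p-1+r>0$. Then
$$h=px_1+(1-p)x_2,\qquad g=px_1+\zeta.$$
At $h$, both $x_1$ and $x_2$ have margin one. At $g$, the first has margin below one and the second has margin at least one. So these equations are the optimality conditions in lemma 2, and $(s,z)$ is a limit pair.

Letting $p$ decrease to $s+(1-r)^2$ gives the limit pair $(s,\ s-r+r^2)$. The infimum of $s-r+r^2$ over the permitted $r$ is $B(s)$. The endpoints $s=0,1$ follow by continuity.

For the loss $(|y-f(x)|-\epsilon)_+$, use outputs $\pm(\epsilon+\mu)$ with $\mu>0$. The loss is then $\mu\,\widetilde v(\operatorname{sgn}(y)f(x)/\mu)$, where
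$$\widetilde v(u)=(1-u)_++(u-1-2\epsilon/\mu)_+,$$
and $\mathcal E(0)=\mu$. Apply lemma 2 to $\widetilde v$, with the same vectors. Compared with the hinge loss, $F$ and $G$ acquire additional non-negative terms. For small $\mu$, these vanish at both $h$ and $g$. So the minimizers and the normalized limit pair are unchanged. ■

### 3.3 *Large samples*

In the examples from lemma 2, the sample misses part of the distribution, and $\theta=\kappa^2/(2\gamma m)$ is large. One might expect $a/b$ to be close to one when $\theta$ is small. For support vector machines it is still unbounded.

The inequality in the next theorem is a form of the stability estimate recalled in §1.3. What is new is the example.

**Theorem 3.** *For the hinge loss, $a-b\le\frac12\sqrt\theta$. Conversely, fix $0<c<8^{-1/2}$. For every sufficiently small $\theta_0>0$, there are problems with $\theta\le\theta_0$ whose pairs $(a,b)$ converge to $(c\sqrt{\theta_0},\ \theta_0/2)$.*

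*Proof.* We use the general representer theorem (Steinwart & Christmann 2008, chapter 5). For $\gamma=1/2$, it gives a measurable $\beta(x,y)\in[0,1]$ with
$$-\beta(x,y)\in\partial v(yf_\gamma(x)),\qquad f_\gamma=\mathbb E[\beta(X,Y)YK_X],$$
where $K_x=K(x,\cdot)$. Let $N=\frac1m\sum_i\beta(X_i,Y_i)Y_iK_{X_i}-f_\gamma$. Then $\mathbb EN=0$ and $\mathbb E\|N\|^2\le\theta$. Lemma 1 and the subgradient inequality give
$$\langle f_{\gamma,\mathbf Z},d\rangle\le\mathcal E_{\mathbf Z}(f_\gamma)-\mathcal E_{\mathbf Z}(f_{\gamma,\mathbf Z})\le\langle f_\gamma+N,d\rangle.$$
Thus $\|d\|^2\le\langle N,d\rangle$, that is, $\|d-N/2\|\le\|N\|/2$. Hence $\|\mathbb Ed\|\le\frac12\sqrt\theta$. The first claim follows from (1) and (2).

For the converse, put
$$a_0=c\sqrt{\theta_0},\qquad b_0=\frac{\theta_0}2,\qquad\alpha=\frac23+\frac43(2a_0-b_0),\qquad\tau=\frac{4b_0}{3\alpha}.$$
For small $\theta_0$, we have $\frac23<\alpha<1$ and $\tau<\theta_0$. Prescribe
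$$|g|^2=\tfrac34,\qquad h\cdot g=\tfrac34+a_0-b_0,\qquad|h|^2=\tfrac34+2a_0-(1+\alpha)b_0.$$
The determinant is
$$\tfrac34(1-\alpha)b_0-(a_0-b_0)^2=\big(\tfrac18-c^2+o(1)\big)\theta_0,$$
which is positive. Take weights $p_1=a_0$, $p_2=\frac14-a_0$, $p_3=\frac34$ at
$$x_1=[1,0],\qquad x_2=[1,1],\qquad x_3=[1-\alpha\tau,1].$$
Direct substitution gives
$$g=p_1x_1+p_3x_3,\qquad h=p_1x_1+p_2x_2+\alpha p_3x_3.\tag{6}$$

Use the linear kernel on $\mathbb R^2\times\mathbb R^M$, with $M=m^3$. With probabilities $p_1,p_2,p_3$, let $S$ equal $(x_1,0)$, $(x_2,0)$ or $(x_3,\sqrt{m\tau}\,\mathbf e_J)$, where $\mathbf e_J$ is a uniformly random coordinate vector. As before, let $X=YS$, and take $\mathcal X$ to be its support. As $m\to\infty$, we have $\theta\to\tau<\theta_0$.

By (1), both minimizers lie in the unit ball. For $(w,w')$ in that ball,
$$\Big|\mathcal E(w,w')-\sum_jp_jv(w\cdot x_j)\Big|\le\frac{\sqrt{m\tau}}M\sum_l|w'_l|\le\sqrt{m\tau/M}\longrightarrow0.\tag{7}$$
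The first equation in (6) says that $g$ minimizes $\sum_jp_jv(w\cdot x_j)+\frac12|w|^2$. Hence the planar part of $f_\gamma$ tends to $g$, and $a\to a_0$.

With probability tending to one, the sampled indices $J$ are distinct. We can then minimize over the coordinates of $w'$ separately. This replaces the loss of each observation of the third kind by
$$v_\tau(u)=\min_s\Big\{v(u+s)+\frac{s^2}{2\tau}\Big\},$$
which equals $(1-u)^2/(2\tau)$ for $0\le1-u\le\tau$. So the planar part of $f_{\gamma,\mathbf Z}$ converges in probability to the minimizer of
$$p_1v(w\cdot x_1)+p_2v(w\cdot x_2)+p_3v_\tau(w\cdot x_3)+\tfrac12|w|^2.$$
Since $v_\tau'(1-\alpha\tau)=-\alpha$, the second equation in (6) shows that this minimizer is $h$. By (7) and bounded convergence, $b\to p_3\alpha\tau=b_0$. ■

In this example all three kinds of input are seen many times. The sample fits each observation of the third kind partly through a coordinate of its own, which costs almost nothing on new data. The population has too many such inputs to do this cheaply. It fits them through the shared coordinates, at the expense of the first kind.

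The square root in Jalnapurkar's sample error bound arises when the error is separated from the penalty. Theorem 3 shows that for the hinge loss such a square root is unavoidable, even in expectation and on the negative side.

## 4. Conclusions and future directions

For a margin loss with a Hilbert space penalty, the largest approximation error compatible with expected error $b$ is $\Phi(b)$, to within $b$. The approximation error is a floor up to a constant factor exactly when $u|v'(u)|/v(u)$ is bounded. The hinge and logistic losses both fail this test. For them, any bound that adds a non-negative sample error to the approximation error can overestimate the expected error by an arbitrarily large factor.

We close with three questions that we have not settled.

*Dependence on the sample size:* Theorem 3 places the best constant in $a-b\le C\sqrt\theta$ between $8^{-1/2}$ and $1/2$. We do not know its value, or the analogue of theorem 1 for a general loss when $\theta$ is prescribed.

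*Noisy labels:* Our bounds concern the total error $\mathcal E$. When the least possible error is positive, one would also like to compare the excesses of $a$ and $b$ over it. Inequality (3) does not suffice, because the training error may lie far below that value.

*Other penalties:* Some curvature of the penalty is needed. In one dimension, take $F(w)=(1-w)_+$, $G(w)=2\eta w_+$ and the penalty $(1-\eta)|w|$, with $0<\eta<1$. The unique minimizers are $h=1$ and $g=0$, and the linear construction in lemma 2 gives the limit pair $(1,2\eta)$. So with an $\ell^1$ penalty there is no positive lower bound on $b$ in terms of $a$. It would be interesting to find the law for penalties between this case and the quadratic one.
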